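# Nearest-neighbour Markov point processes on trees that are renewal along every path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous, strictly positive probability density on $[0,\infty)$ with finite mean. We ask when a point process on a finite tree can be Markov with respect to the Delaunay relation and also restrict, on every path, to a stationary renewal process with lifetime density $f$. Such a process exists on all trees of sufficiently small total length. On any tree, a solution whose interactions are bounded away from zero and infinity is the only solution. There is a solution on every star if and only if $f$ is completely monotone, and on every tree if and only if $f$ is exponential. Trees with two junctions already force the exponential law, and so do trees of maximal degree three. If the Delaunay relation is replaced by visibility, every completely monotone $f$ is realised on every tree.

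*Keywords & Phrases:* Complete monotonicity; Delaunay neighbours; Linear network; Markov point process; Renewal process; Total positivity.

*Mathematics Subject Classification:* 60G55, 60K05, 60D05.

## 1 Introduction

Methods for point patterns on linear networks commonly assume a constant intensity and a pair correlation function that depends only on distance. Baddeley et al. [3] found that standard constructions often lose these properties on a network. Cox processes that retain them have been developed by Anderes et al. [1] and by Møller and Rasmussen [12]. Rasmussen and Christensen [13] transfer temporal models to networks, but need a direction on each edge. For the renewal process, Forsström [5, Remark 4.4] notes in a discrete setting that even the definition on a tree is not obvious.

Van Lieshout [10] proposed as analogues of renewal processes the nearest-neighbour Markov point processes [2] for the Delaunay relation, and characterised their densities on trees. That analogy concerns the form of the conditional intensity. We ask whether it can hold for the laws themselves. A traveller along a path in the tree sees a point process on an interval. Can this be the same stationary renewal process on every route? There is room for doubt, since consecutive points on a path need not be Delaunay neighbours: a point in a side branch may separate their Voronoi cells. We know of no earlier treatment of the question.

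For continuous, positive lifetime densities with finite mean, the answer has three levels. Every such density is realised on sufficiently short trees. Those realised on all stars are exactly the mixtures of exponentials. Only the exponential densities are realised on all trees. The last obstruction is due to the Delaunay relation, because another relation that satisfies the Baddeley–Møller conditions accommodates all the mixtures on all trees. The processes we construct have constant intensity and a prescribed isotropic pair correlation function.

Several of the tools are borrowed. The result for short trees resembles the low density solution of the inverse problem for lattice pair potentials [9]. Our conditional independence lemma is a relative of Kendall's spatial Markov property [8]. The construction on stars combines the Bellman–Krein equation for Fredholm resolvents [4, 6] with total positivity [7]. Constraints imposed by branching on isotropic covariances are studied in [1], and the visibility model uses the shared frailty device [11].

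Section 2 fixes the setting, and Section 3 states the lemmata and theorems. They are proved in Sections 4 and 5 respectively.

## 2 Preliminaries

### 2.1 Trees and the Delaunay relation

Throughout, $L$ is a finite tree with Euclidean edges parametrised by arc length. We write $d$ for the path metric, $|\cdot|$ for length, $(x,y)$ for the open path between $x$ and $y$, and $\operatorname{mid}(x,y)$ for its midpoint. A *junction* is a vertex of degree at least three, and a *star* is a tree with one junction. The *branches* at $\xi\in L$ are the components of $L\setminus\{\xi\}$.

Two distinct points of a finite configuration $\mathbf x$ form a *Delaunay pair*, written $x\sim y$, if their closed Voronoi cells meet. We ignore the null set of configurations that contain a vertex or have two points equidistant from a vertex. The cells are then subtrees covering $L$. Two of them can meet only in the midpoint of their nuclei, and this point separates them. Hence the Delaunay pairs form a tree on $\mathbf x$. We denote by $\pi(\xi)$ the point of the configuration nearest to $\xi$, with a dummy value if the configuration is empty.

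### 2.2 Delaunay processes

Write $\int G(\mathbf x)\,d\mathbf x=\sum_{n\ge0}\frac1{n!}\int_{L^n}G(\{x_1,\dots,x_n\})\,dx_1\cdots dx_n$. Densities with respect to $d\mathbf x$ differ by a constant factor from densities with respect to the unit rate Poisson process.

**Definition 1.** A *Delaunay process* is a point process on $L$ with density
$$p(\mathbf x)=\alpha\,w(\mathbf x),\qquad w(\mathbf x)=\prod_{x\in\mathbf x}\beta(x)\prod_{\{x,y\}:\,x\sim y}\gamma(x,y),\tag{1}$$
where $\beta,\gamma\ge0$ are measurable, $\gamma$ is symmetric and $\alpha$ is a normalising constant. It is *regular* if $\beta$ and $\gamma$ are bounded away from zero and infinity.

By [10, Theorem 2], regular Delaunay processes are Markov with respect to the Delaunay relation. By the same theorem, every Markov density has the form (1) multiplied by the indicator that its interaction function is positive at $\mathbf x$. This indicator is redundant, as one sees by removing a leaf of the Delaunay tree and applying the definition of an interaction function inductively. Our uniqueness and non-existence results therefore cover all Markov point processes for this relation.

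### 2.3 Renewal along paths

**Standing assumption.** The function $f$ is a continuous, strictly positive probability density on $[0,\infty)$ with finite mean $\mu$.

Let $F$ be its distribution function, and put
$$\bar F=1-F,\qquad K=f/\mu,\qquad m=\bar F/\mu .$$

**Definition 2.** A point process $X$ on $L$ is *$f$-renewal* if its restriction to every path is distributed as a stationary renewal process with lifetime density $f$, observed on an interval of the same length.

Such a process has intensity $1/\mu$, and its pair correlation function at $(x,y)$ is $\mu$ times the renewal density at $d(x,y)$. Seen from a fixed location on a path, the distance to the first point in either direction has density $m$. The two distances have joint density $K(s+t)$, within the range allowed by the path.

By Bernstein's theorem, $f$ is *completely monotone* if and only if
$$f(t)=\int_{(0,\infty)}\lambda e^{-\lambda t}\,\nu(d\lambda)$$
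for a probability measure $\nu$. In that case $\int\lambda\,d\nu=f(0)$, $\int\lambda^{-1}d\nu=\mu$ and $f/\bar F\le f(0)$. For bounded $\varphi$ we use the notation
$$\langle\varphi,\varphi\rangle=\int_0^\infty\!\!\int_0^\infty\varphi(s)\varphi(t)K(s+t)\,ds\,dt,\qquad \hat\varphi(\lambda)=\int_0^\infty e^{-\lambda s}\varphi(s)\,ds .$$
For completely monotone $f$ one has $\langle\varphi,\varphi\rangle=\mu^{-1}\int\hat\varphi(\lambda)^2\lambda\,\nu(d\lambda)$.

## 3 Markov point processes with renewal paths

### 3.1 Local existence and uniqueness

**Lemma 1.** (a) *Let $Q\subseteq L$ be closed and connected, and let $z\in\mathbf x$ be the unique nearest point to every $\xi\in Q$. Then the set of Delaunay pairs of $\mathbf x$ is the disjoint union, over the components $B$ of $L\setminus Q$, of the sets of Delaunay pairs of $(\mathbf x\cap B)\cup\{z\}$.*

(b) *The restrictions of a Delaunay process to the branches at $\xi$ are conditionally independent given $\pi(\xi)$.*

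Call $x,y\in\mathbf x$ *visible* if $(x,y)\cap\mathbf x=\emptyset$. Delaunay pairs are visible, but not conversely. Let $\rho_1(x)$, $\rho(x,y)$ and $N(x,y)$ be the intensity functions of points, ordered Delaunay pairs and ordered visible pairs.

**Lemma 2.** *A Delaunay process is $f$-renewal if and only if $\rho_1=1/\mu$ and $N(x,y)=K(d(x,y))$ almost everywhere.*

The problem thus amounts to two equations for the two unknown functions $\beta$ and $\gamma$.

**Theorem 1.** (a) *There is an $\varepsilon_0>0$, depending only on $f$, such that every tree with $|L|\le\varepsilon_0$ carries a regular $f$-renewal Delaunay process.*

(b) *If a tree carries a regular $f$-renewal Delaunay process, then every $f$-renewal Delaunay process on it, regular or not, has the same law.*

### 3.2 Stars

On a star, Lemma 1 suggests drawing the point nearest to the junction first and then filling the other legs independently. Matching the renewal law leads to the following equations, in which $\theta(a)+2$ stands for the number of legs at distance $a$ from the junction. For $0\le s\le t$,
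$$M(s,t)=K(s+t)-\int_0^s\theta(a)\,\frac{M(a,s)M(a,t)}{h(a)}\,da,\tag{2}$$
$$h(s)=m(s)-\int_0^s(\theta(a)+1)\,M(a,s)\,da.\tag{3}$$
The difficulty is to keep the solution positive.

**Lemma 3.** *Let $f$ be completely monotone and let $\theta\ge0$ be bounded and measurable. Then (2)–(3) has a continuous, strictly positive solution for all $0\le s\le t$. The function $k(s,t)=1\{t\ge s\}M(s,t)/h(s)$ is a probability density in $t$, and $\int_0^\infty(\theta+2)h=1$. Moreover*
$$K(s+t)\exp\Big(-f(0)\int_0^s\theta\Big)\le M(s,t)\le K(s+t),\qquad k(s,t)\le f(0).\tag{4}$$

For $\theta\equiv n-2$ we obtain a random vector $(A_1,\dots,A_n)$, called the *$n$-star model*. Draw $(I,R)$ with density $h(a)$ on $\{1,\dots,n\}\times(0,\infty)$, set $A_I=R$, and draw the other $A_j$ independently from $k(R,\cdot)$. Equations (2)–(3) say that each $A_i$ has density $m$ and each pair has density $K(s+t)$.

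For the converse it is useful to allow a small subtree in place of the junction.

**Definition 3.** A closed connected set $Q\subset L$ is an *$(n,\ell,T)$-hub*, where $0<\ell\le T$, if $L\setminus Q$ has $n$ components, each containing a path of length $T$ that starts at $Q$ and meets no junction at a distance in $(0,\ell)$ from $Q$. We fix such paths and call them *legs*. The distance along leg $i$ to the first point of $X$ is denoted by $A_i$, with $A_i=\infty$ if there is none.

**Lemma 4.** *Suppose that for every $n\ge3$, $T\ge3$ and $\eta>0$ there is an $f$-renewal process on some tree having an $(n,\ell,T)$-hub, for some $\ell$, of length at most $\eta$. Then $f$ is completely monotone.*

**Theorem 2.** *The following are equivalent.*

(a) *$f$ is completely monotone.*

(b) *Every star carries a regular $f$-renewal Delaunay process.*

(c) *Every star carries an $f$-renewal process.*

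The proof gives the interactions in terms of $M$, together with a direct simulation procedure. By Theorem 1, the process in (b) is unique.

### 3.3 Trees with several junctions

A second junction changes the answer. The proof needs two lemmata on hubs with many legs.

**Lemma 5.** *Let $f$ be completely monotone. In the $n$-star model, put $g_r(a)=\int_0^rk(a,t)\,dt$. As $n\to\infty$, $R\to0$ in probability, and for every $r>0$*
$$\limsup_{n\to\infty}E\big[g_r(R)\,\|k(R,\cdot)-f\|_1\big]\le\frac2\mu\Big(r-\frac{F(r)}{f(0)}\Big).$$

The right hand side is $o(r)$ as $r\downarrow0$.

**Lemma 6.** *Let $f$ be completely monotone, and fix $n\ge3$ and $0<\varepsilon<\ell\le T$. Consider a sequence of $f$-renewal Delaunay processes on trees with $(n,\ell,T)$-hubs $Q$ whose lengths $\eta\ge0$ tend to zero. Let $R=\min_iA_i$ be attained at $I$. Then, for each $j$, the law of $(I,R,\min(A_j,T))$ restricted to $\{R<\varepsilon\}$ converges in total variation to its counterpart in the $n$-star model. On $\{R<\varepsilon\}$, outside an event of probability $O(\eta)$, the first point on leg $I$ is nearest to every point of $Q$.*

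**Theorem 3.** *The following are equivalent.*

(a) *$f$ is an exponential density.*

(b) *Every tree carries an $f$-renewal Delaunay process.*

(c) *Every tree with two junctions does.*

(d) *Every tree whose vertices have degree at most three does.*

**Example.** The density $f(t)=(1+t)e^{-t}/2$ is inhibitive at short range, with pair correlation $3/4$ at distance zero. It is realised by a Delaunay process on all sufficiently short trees. It is not convex, so on some star no point process realises it. The density $f(t)=2(1+t)^{-3}$ is realised by a Delaunay process on every star, but not on every tree of maximal degree three.

The obstructing trees depend on $f$. We do not classify the densities that are admissible on one fixed tree.

### 3.4 The visibility relation

For a configuration dependent relation, let $\chi(\mathbf y|\mathbf z)$ indicate that the points of $\mathbf y\subseteq\mathbf z$ are pairwise neighbours in $\mathbf z$. The consistency conditions of [2] require the following for distinct $u,v\notin\mathbf z$.

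- (C1) If $\chi(\mathbf y|\mathbf z)\ne\chi(\mathbf y|\mathbf z\cup\{u\})$, then all points of $\mathbf y$ are neighbours of $u$ in $\mathbf z\cup\{u\}$.
- (C2) If $u$ and $v$ are not neighbours in $\mathbf x=\mathbf z\cup\{u,v\}$, then $\chi(\mathbf y|\mathbf z\cup\{u\})+\chi(\mathbf y|\mathbf z\cup\{v\})=\chi(\mathbf y|\mathbf z)+\chi(\mathbf y|\mathbf x)$.

**Theorem 4.** *On every tree, visibility satisfies (C1)–(C2). If $f$ is completely monotone, then*
$$p(\mathbf x)=\frac1\mu\prod_C\int\lambda^{b(C)-1}e^{-\lambda|C|}\,\nu(d\lambda)\tag{5}$$
*is the density of an $f$-renewal process that is Markov with respect to visibility. Here $C$ runs through the components of $L\setminus\mathbf x$, and $b(C)$ is the number of points of $\mathbf x$ on the boundary of $C$.*

By Theorem 2, no other $f$ can be realised on all trees by any point process.

## 4 Proofs of lemmata

**Proof of Lemma 1.** Let $B$ be attached to $Q$ at $\xi$. For $\xi'\in B$ and $x\in\mathbf x\setminus B$ with $x\ne z$,
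$$d(\xi',x)=d(\xi',\xi)+d(\xi,x)>d(\xi',\xi)+d(\xi,z)\ge d(\xi',z).$$
So the tessellations of $\mathbf x$ and $\mathbf x_B=(\mathbf x\cap B)\cup\{z\}$ agree on $B$. The same inequality, applied to $\mathbf x_B$ and the other components, shows that no two cells of $\mathbf x_B$ meet outside $B$. No two cells of $\mathbf x$ meet in $Q$, and (a) follows.

For (b), take $Q=\{\xi\}$. For fixed $z$, both $w$ and the constraint $\pi(\xi)=z$ factorise over the branches. $\square$

**Proof of Lemma 2.** Necessity is clear. For sufficiency, fix an oriented path $P$, and let $N_n(x_1,\dots,x_n)$ be the intensity of blocks of $n$ consecutive points of $X\cap P$. Thus $N_1=\rho_1$ and $N_2=N$. Apply Lemma 1(a) with $Q=\{x_i\}$ for each $i$ and integrate out the remaining points. This gives
$$N_n=\alpha\,a_-(x_1)\,a_+(x_n)\prod_{i\le n}\beta(x_i)\prod_{i<n}a_0(x_i,x_{i+1}),$$
with functions $a_-,a_+,a_0$ that do not depend on $n$. Therefore, for $n\geq 2$,
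$$N_n=\frac{\prod_{i<n}N(x_i,x_{i+1})}{\prod_{1<i<n}\rho_1(x_i)}=\frac1\mu\prod_{i<n}f(d(x_i,x_{i+1})),$$
as for the stationary renewal process.

A block is all of $X\cap P$ exactly when it has neither a predecessor nor a successor. Inclusion–exclusion thus expresses the density of $X\cap P$ at an $n$-point configuration, $n\ge1$, in terms of $N_n$, $N_{n+1}$ and $N_{n+2}$. Hence the two laws agree. $\square$

**Proof of Lemma 3.** The contraction principle gives a bounded continuous solution for small $s$. It can be continued as long as $M$ stays bounded and $h$ stays away from zero. We work on the maximal interval and put $\omega=\theta/h$.

*Positivity.* For $s,t\ge r$, let
$$C_r(s,t)=K(s+t)-\int_0^r\omega(a)M(a,s)M(a,t)\,da,$$
so that $M(r,t)=C_r(r,t)$. For increasing tuples $\mathbf s,\mathbf t$ of equal length with entries at least $r$, let $\Delta_r(\mathbf s;\mathbf t)=\det[C_r(s_i,t_j)]$. The derivative $\partial_rC_r$ has rank one, so the formula for a bordered determinant gives, for almost every $r$,
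$$\partial_r\Delta_r(\mathbf s;\mathbf t)=\omega(r)\big[\Delta_r(r,\mathbf s;r,\mathbf t)-M(r,r)\Delta_r(\mathbf s;\mathbf t)\big].$$
Multiply by $D_r=\exp\int_0^r\omega(a)M(a,a)\,da$, integrate and iterate. The remainder tends to zero by Hadamard's inequality, and we obtain the Fredholm series
$$D_r\Delta_r(\mathbf s;\mathbf t)=\sum_{j\ge0}\int_{0<a_1<\dots<a_j<r}\Delta_0(\mathbf a,\mathbf s;\mathbf a,\mathbf t)\prod_i\omega(a_i)\,da_1\cdots da_j.\tag{6}$$

By the basic composition formula [7], $\Delta_0(\mathbf s;\mathbf t)$ is the integral of $\det[e^{-\lambda_js_i}]\det[e^{-\lambda_jt_i}]$ over increasing $(\lambda_j)$ against a positive measure. The two determinants have the same sign. So every term of (6) is non-negative. In particular $\Delta_r\ge0$ and $C_r(s,t)\ge K(s+t)/D_r>0$, whence also $M(s,t)\le K(s+t)$.

*Normalisation.* Put $\tilde h(s)=\int_s^\infty M(s,t)\,dt$. Integrate (2) for $M(s,t)$ over $t>s$, integrate (2) for $M(t,s)$ over $t<s$, and add. The result is
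$$\tilde h(s)+\int_0^sM(t,s)\,dt=m(s)-\int_0^s\omega(a)M(a,s)\tilde h(a)\,da .$$
By (3), $h$ solves the same linear Volterra equation. Hence $\tilde h=h$.

*Continuation.* Since the minors of order two are non-negative, $C_a(a,t)/C_a(s,t)$ is non-increasing in $t$ for $a\le s$. Consequently
$$\log\frac{M(s,t)}{K(s+t)}=-\int_0^s\omega(a)M(a,s)\frac{C_a(a,t)}{C_a(s,t)}\,da$$
is non-decreasing in $t$. It follows that
$$h(s)\ge\int_t^\infty M(s,t')\,dt'\ge M(s,t)\frac{\bar F(s+t)}{f(s+t)}\ge\frac{M(s,t)}{f(0)}.$$
Thus $k\le f(0)$ and $D_s\le\exp(f(0)\int_0^s\theta)$, which proves (4). Now $h(s)\ge m(2s)\exp(-f(0)\int_0^s\theta)$, so the solution is global. Integrating (3) over $s>0$ gives $\int(\theta+2)h=1$. $\square$

**Proof of Lemma 4.** The hub contains a point with probability at most $\eta/\mu$, and $K$ is continuous. So, as $\eta\to0$, the law of $(A_i,A_j)$ on $(0,T)^2$ converges in total variation to $K(s+t)\,ds\,dt$ for $i\ne j$. For bounded $\varphi$ supported in $(0,T)$, the inequality $E(\sum_i\varphi(A_i))^2\ge0$ therefore yields
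$$n\|\varphi\|_\infty^2+n(n-1)\langle\varphi,\varphi\rangle\ge0 .$$
Letting $n\to\infty$ shows that $K(s+t)$ is a positive semi-definite kernel on $(0,\infty)$. By Widder's theorem [14], a continuous $K$ with this property has the form $\int_{\mathbb R}e^{-\lambda t}\sigma(d\lambda)$ for a positive measure $\sigma$. Since $K$ is integrable, $\sigma$ is concentrated on $(0,\infty)$. $\square$

**Proof of Lemma 5.** Let $\psi$ be bounded and supported in $[0,\varepsilon]$. On $\{R>\varepsilon\}$, the average of the variables $1-\psi(A_i)$ equals one. Taking second moments,
$$P(R>\varepsilon)\le\langle1-\psi,1-\psi\rangle+\frac{\|1-\psi\|_\infty^2}{n}.$$
The first term is $\mu^{-1}\|\lambda^{-1}-\hat\psi\|^2$, with the norm of $L^2(\lambda\,d\nu)$. The measure $\lambda\,d\nu$ is finite, and $\lambda^{-1}$ belongs to this space. The functions $\hat\psi$ are dense in it. Indeed, if $u$ is orthogonal to all of them, the Laplace transform of $u\lambda\,d\nu$ vanishes on $(0,\varepsilon)$, hence everywhere by analyticity, so $u=0$. This proves that $R\to0$.

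Next fix $b>0$, and let $s=u/n$ with $0\le u\le b$. Substituting the lower bound of (4) in (3) gives $h(s)\le e^{-f(0)u}/\mu+o(1)$. Integrating the same bound over $t$ gives the reverse inequality. Both hold uniformly in $u$. Hence
$$P(R\le b/n)\to\frac{1-e^{-f(0)b}}{\mu f(0)}.$$
By (4) again, $k(s,t)\ge(1-o(1))f(s+t)$ uniformly for $s\le b/n$ and $t\ge s$. As $k(s,\cdot)$ and $f$ are probability densities, $\sup_{s\le b/n}\|k(s,\cdot)-f\|_1\to0$.

Finally, $(1-1/n)Eg_r(R)\le P(A_1<r)\le r/\mu$. Therefore
$$\limsup_nE[g_r(R);R>b/n]\le\frac r\mu-F(r)\frac{1-e^{-f(0)b}}{\mu f(0)}.$$
Use $\|k(R,\cdot)-f\|_1\le2$ on $\{R>b/n\}$ and let $b\to\infty$. $\square$

**Proof of Lemma 6.** We may assume $\eta<\ell-\varepsilon$. Let $E_i$ be the event that $X\cap Q=\emptyset$, $A_i<\varepsilon$ and $A_j>A_i+\eta$ for all $j\ne i$. On $\{X\cap Q=\emptyset\}$, each pair $(A_i,A_j)$ has density at most $K(0)$. So the disjoint events $E_i$ exhaust $\{R<\varepsilon\}$ up to probability $O(\eta)$. On $E_i$, the first point on leg $i$ is nearest to all of $Q$, which proves the last assertion. By Lemma 1(a), the other $A_j$ are independent given $E_i$ and $A_i$.

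Let $h_i(s)\le1/\mu$ and $M_{ij}(s,t)\le K(0)$ be the densities of $A_i$ and $(A_i,A_j)$ on $E_i$, for $s<\varepsilon$ and $s<t<T$. Splitting according to the $E_l$ gives
$$M_{ij}(s,t)=K(s+t)-\sum_{l\ne i,j}\int_0^s\frac{M_{li}(a,s)M_{lj}(a,t)}{h_l(a)}\,da+e,$$
$$h_i(s)=m(s)-\sum_{l\ne i}\int_0^sM_{li}(a,s)\,da+e .$$
Here $0/0=0$, and $e$ denotes terms that tend to zero in $L^1$. The functions $M,h$ of the $n$-star model solve this system with $e=0$. It suffices to show that $u=\sum_{i\ne j}|M_{ij}-M|$ and $u_0=\sum_i|h_i-h|$ tend to zero in $L^1$.

Suppose this is known for $s\le r$, as it is for $r=0$, and consider $r<s<\min(r+\sigma,\varepsilon)$. Let $\kappa=\min_{[0,\varepsilon]}h>0$. With constants independent of $r$ and $\eta$,
$$u_0(s)\le C\int_r^su(a,s)\,da+e\le C'\sigma+e .$$
If $C'\sigma<\kappa/4$, the set of $a<\min(r+\sigma,\varepsilon)$ with $h_l(a)<\kappa/2$ has measure tending to zero. Its contribution to the first equation tends to zero in $L^1$, because $\int M_{li}(a,s)\,ds\le h_l(a)$. We may therefore replace the denominators by $\max(h_l,\kappa/2)$, and obtain
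$$u(s,t)\le C\int_r^s\big[u(a,s)+u(a,t)+u_0(a)\big]\,da+e .$$

Every subsequence has a further subsequence along which the errors tend to zero almost everywhere. Since $u$ and $u_0$ are bounded, their upper limits along it satisfy the two integral inequalities with $e=0$, by Fatou's lemma. If $3C\sigma<1$, taking essential suprema shows that these upper limits vanish. Bounded convergence extends the claim to $s\le \min(r+\sigma,\varepsilon)$, and finitely many steps reach $\varepsilon$. $\square$

## 5 Proofs of main theorems

**Proof of Theorem 1.** *Existence.* Equip the set of measurable pairs $(\beta,\gamma)$, with $\gamma$ symmetric and
$$\frac1{2\mu}\le\beta\le\frac2\mu,\qquad\frac{\mu f(0)}2\le\gamma\le2\mu f(0),$$
with the supremum norm. We have $1/\alpha=\int w(\mathbf x)\,d\mathbf x$ and
$$\rho_1(x)=\alpha\!\int w(\mathbf x\cup\{x\})\,d\mathbf x,\qquad N(x,y)=\alpha\!\int w(\mathbf x\cup\{x,y\})1\{\mathbf x\cap(x,y)=\emptyset\}\,d\mathbf x .$$
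In each series, the $n$th term integrates a product of at most $2n+3$ values of $\beta$ and $\gamma$ against a mass of at most $|L|^n/n!$. Hence
$$\rho_1=\beta+\mathcal E_1(\beta,\gamma),\qquad N(x,y)=\beta(x)\beta(y)\gamma(x,y)+\mathcal E_2(\beta,\gamma)(x,y),$$
where the $\mathcal E_i$ have norm and Lipschitz constant $O(|L|)$, uniformly over trees with $|L|\le1$. Define
$$\beta^*=\frac1\mu-\mathcal E_1,\qquad\gamma^*(x,y)=\frac{K(d(x,y))-\mathcal E_2(x,y)}{\beta^*(x)\beta^*(y)} .$$
For small $|L|$, the map $(\beta,\gamma)\mapsto(\beta^*,\gamma^*)$ is a contraction of our set into itself. Its fixed point defines an $f$-renewal process by Lemma 2.

*Uniqueness.* We show that $\rho_1$ and $N$ determine $\rho$, and then that these determine the law.

Let $q_\xi$ be the density of $\pi(\xi)$. The path from $z\in X$ to $\xi$ either stays in the cell of $z$ or leaves it at the midpoint of exactly one Delaunay pair. Thus
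$$q_\xi(z)=\rho_1(z)-\int\rho(z,y)\,1\{\operatorname{mid}(z,y)\in(z,\xi)\}\,dy.\tag{7}$$
Only points $y$ with $d(z,y)<2d(z,\xi)$ contribute.

Let $\xi$ be $y$ or a junction in $(y,y')$, and let $N_\xi(y,y')$ be the intensity of visible pairs with $\pi(\xi)=y$. In particular $N_y(y,y')=N(y,y')$. Walk from $y$ to $y'$. The second cell visited belongs either to $y'$, or to a point $z$ in a side branch at a junction $u\in(\xi,y')$. The latter case occurs precisely when $y\sim z$, $\operatorname{mid}(y,z)\in(\xi,u)$, and $z,y'$ are visible. It entails $\pi(u)=z$. Given $\pi(u)=z$, the conditions on $y$ and on $y'$ concern different branches at $u$. Lemma 1 therefore yields
$$N_\xi(y,y')=\rho(y,y')1\{\operatorname{mid}(y,y')\in(\xi,y')\}+\sum_u\int\frac{\rho(y,z)N_u(z,y')}{q_u(z)}\,dz.\tag{8}$$
The integral is over those $z$ in side branches at $u$ for which $\operatorname{mid}(y,z)\in(\xi,u)$ and $d(u,z)<d(u,y')$. For such $z$, each of $d(y,z)$, $d(z,y')$ and $2d(u,z)$ is less than $d(y,y')$.

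Iteration of (8) terminates, because the junctions advance towards $y'$. It expresses $N(y,y')-\rho(y,y')$ as a finite sum of integrals of
$$\prod_{i=1}^j\rho(z_{i-1},z_i)\Big/\prod_{i=1}^{j-1}q_{u_i}(z_i),\qquad z_0=y,\quad z_j=y',\quad j\ge2,$$
with respect to $z_1,\dots,z_{j-1}$. The regions of integration depend only on the geometry. On them, all $d(z_{i-1},z_i)$ and $2d(u_i,z_i)$ are less than $d(y,y')$.

Now let $X$ and $\tilde X$ be $f$-renewal Delaunay processes, with $X$ regular. Then $\rho,\tilde\rho\le N$ are bounded, and $q_\xi\ge\alpha\beta\ge\kappa$ for some $\kappa>0$. Let $\Gamma(r)$ be the essential supremum of $|\rho-\tilde\rho|$ over pairs at distance at most $r$. Spheres in $L$ have boundedly many points, so (7) gives
$$|q_u(z)-\tilde q_u(z)|\le C\int_0^r\Gamma\qquad\text{when }2d(u,z)\le r.$$
Suppose $\Gamma$ vanishes on $[0,r_0)$, where $r_0\ge0$. For $r$ up to slightly beyond $r_0$, the relevant denominators $\tilde q$ then exceed $\kappa/2$. Every factor $\rho$ in the products above has at least one argument that is integrated over. Comparing the products one factor at a time gives $\Gamma(r)\le C\int_0^r\Gamma$. By Gronwall's inequality, $\Gamma$ vanishes beyond $r_0$. Hence $\rho=\tilde\rho$ almost everywhere. By (7), for almost every $z$ we have $q_\xi(z)=\tilde q_\xi(z)$ for all $\xi$.

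It remains to recover the density. For a branch $B$ at $\xi$, let $Z_B(z)$ be the integral of $w(\mathbf x\cup\{z\})/\beta(z)$ over configurations $\mathbf x\subset B$ whose points are all farther from $\xi$ than $z$ is. The argument of Lemma 1 gives
$$q_\xi(z)=p(\{z\})\prod_BZ_B(z),\qquad\rho(y,z)=p(\{y,z\})\,Z_{B_y}(y)Z_{B_z}(z).\tag{9}$$
Here $q_z(z)=\rho_1(z)$, and $B_y,B_z$ are the branches at $\operatorname{mid}(y,z)$ that contain $y$ and $z$. If $z\notin B$ and $\xi'$ is the first vertex in $B$, then
$$\frac{q_\xi(z)}{Z_B(z)}=\frac{q_{\xi'}(z)}{\prod_{B'}Z_{B'}(z)},$$
where $B'$ runs through the branches at $\xi'$ that do not contain $\xi$. Indeed, both sides are the density of the event that $\pi(\xi)=z$ and $X\cap B=\emptyset$.

By induction from the leaves, $q$ determines $Z_B(z)$ whenever $z\notin B$. From (9) we then recover $p(\{z\})$ by taking $\xi=z$, next the remaining $Z_B(z)$, and finally $p(\{y,z\})$. Since the Delaunay graph is a tree, (1) reads
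$$p(\mathbf x)=\prod_{x\sim y}p(\{x,y\})\prod_{x\in\mathbf x}p(\{x\})^{1-\deg x}$$
for $\mathbf x\ne\emptyset$, where $\deg$ is the degree in that graph. So the two laws coincide. $\square$

**Proof of Theorem 2.** Clearly (b) implies (c). Lemma 4, with $Q$ the junction, shows that (c) implies (a).

Assume (a), and let the legs have lengths $\ell_1\ge\ell_2\ge\cdots$. Prolong the first two to half-lines. Let $\theta(a)+2$ be the number of legs that are now longer than $a$, and apply Lemma 3. Construct a process as follows.

1. Draw a point $z$ with density $h(a)$ at distance $a$ from the junction. The total mass is $\int(\theta+2)h=1$.
2. On each other leg, independently draw a distance from $k(a,\cdot)$. Place a first point there if the leg is long enough, and leave the leg empty otherwise.
3. From $z$ and from each of these first points, continue outwards with independent gaps of density $f$.

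By (3), the distance to the first point on a leg has density $m$. By (2), the distances on two legs have joint density $K(s+t)$. These two facts determine the joint law of the distances, including the cases in which a leg is empty. Every path lies in the union of two legs, so the process is $f$-renewal. Let $X$ be its restriction to $L$.

The density $p$ of $X$ has $p(\emptyset)>0$, and $p(\{z\})$ is bounded away from zero and infinity by (4). The Delaunay pairs on a star are the consecutive points on a leg, and the pairs formed by the point $z$ nearest to the junction with the first point on another leg. If $X$ occupies at least two legs, its nearest point is the one drawn in step 1. Consequently, for every non-empty configuration,
$$p(\mathbf x)=p(\{z\})\prod_{x\sim y}\tau(x,y).$$
Here $x$ is at distance $s$ from the junction, $y$ is at distance $t>s$ on leg $j$, and
$$\tau(x,y)=\begin{cases}f(t-s)\,\bar F(\ell_j-t)/\bar F(\ell_j-s)&\text{if $x$ is on leg $j$},\\[1mm] k(s,t)\,\bar F(\ell_j-t)\big/\int_{\ell_j}^\infty k(s,t')\,dt'&\text{otherwise.}\end{cases}$$
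Each point other than $z$ occurs exactly once as $y$. Hence (1) holds with $\beta(y)=p(\{y\})/p(\emptyset)$ and $\gamma(x,y)=\gamma(y,x)=\tau(x,y)/\beta(y)$. Both functions are bounded away from zero and infinity. $\square$

**Proof of Theorem 3.** The Poisson process shows that (a) implies (b), and (b) implies (c) and (d). Assume (c) or (d).

Consider the following trees. A junction $v$ carries two *arms* of length $T$ and a *handle* of length $\ell<1/4$. The handle ends at a point $o$ of a subtree $Q$, from which $n-1$ further edges of length $T$, the *bristles*, emanate. Under (c), take $Q=\{o\}$. Under (d), let $Q$ have arbitrarily small length $\eta$, with $n$ leaves and all other vertices of degree three, and attach the handle and the bristles at its leaves.

In both cases $Q$ is an $(n,\ell,T)$-hub, whose first leg is the handle continued along either arm. By Lemma 4, $f$ is completely monotone.

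Now take $T=3$. Fix a continuous $\varphi$ with $|\varphi|\le1$ and support in $[1,2]$, and put
$$c=\int\varphi f,\qquad\varphi_\ell(t)=\varphi(t-\ell).$$
Let $X$ be an $f$-renewal Delaunay process on the tree, and let $Y_1,Y_2$ be the distances from $v$ to the first points on the arms. Define $U_i(z)=E[\varphi(Y_i)\mid\pi(v)=z]\in[-1,1]$. Lemma 1(b) gives
$$\langle\varphi,\varphi\rangle=E[\varphi(Y_1)\varphi(Y_2)]=E\big[(U_1U_2)(\pi(v))\big].\tag{10}$$
We expand the right hand side to first order as $\ell\downarrow0$.

*Step 1: choice of the tree.* Let $\zeta=\pi(o)$, and let $G_0$ be the event that $\zeta$ lies on a bristle at a distance $R<\ell^2$ from $Q$. With $k$ from the $n$-star model, define on $G_0$
$$V=\int\varphi_\ell(t)k(R,t)\,dt,\qquad g=g_{3\ell}(R)\le3f(0)\ell .$$
In the $n$-star model, conditional independence gives $EV^2=\langle\varphi_\ell,\varphi_\ell\rangle+O(1/n)$. Also $|V-c|\le\|k(R,\cdot)-f\|_1+o(1)$ as $\ell\downarrow0$.

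Apply Lemma 5, and then Lemma 6 with $\varepsilon=\ell^2$. For each $\ell$ we can choose $n$ so large, and then $\eta\le\ell^2$ so small, that
$$P(G_0^c)=O(\ell^2),\qquad E[V^2;G_0]=\langle\varphi_\ell,\varphi_\ell\rangle+O(\ell^2),\qquad E[g|V-c|;G_0]=o(\ell).\tag{11}$$

Let $H$ be the event that the handle is empty. Convergence of joint laws in total variation implies $L^1$ convergence of conditional expectations of bounded functions. Applying Lemma 6 with either arm as the continuation of the handle, we may therefore also arrange that, on $G_0$,
$$E[\varphi(Y_i)1_H\mid\zeta]=V+e,\qquad P(H^c\cup\{Y_i<2\ell\}\mid\zeta)=g+e.\tag{12}$$
From here on, $e$ denotes uniformly bounded random variables with $E[|e|;G_0]=O(\ell^2)$.

*Step 2: the nearest point is close to $v$.* Let $G$ be the event that $\pi(v)$ lies on a bristle within $\ell^2$ of $Q$. Then $G\subseteq G_0\cap H$, and $\pi(v)=\zeta$ on $G$. On $G_0\setminus G$, the point $\pi(v)$ lies on the handle or on an arm, within $\ell+2\ell^2<2\ell$ of $v$. If it lies on arm $i$, then $\varphi(Y_i)=0$ and there is no contribution to (10).

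On the handle, at distance $a$ from $v$, the density of $\pi(v)$ is $m(a)+O(\ell)$. Its product with $U_i$ is $\int\varphi(s)K(a+s)\,ds+O(\ell)$. In both statements the error comes from an arm having a point closer than $a$, and is at most $2K(0)\ell$. So $U_i=c+o(1)$ uniformly almost everywhere on the handle. Together with (11), this gives
$$E\big[(U_1U_2)(\pi(v));G^c\big]=\frac{c^2\ell}\mu+o(\ell).\tag{13}$$

*Step 3: the nearest point is on a bristle.* On $G_0$, put
$$\delta=P(G^c\mid\zeta),\qquad S_i=V-E[\varphi(Y_i)1_G\mid\zeta].$$
By (12), $S_i=E[\varphi(Y_i)1_{H\setminus G}\mid\zeta]+e$, and
$$\delta\le2g+|e|,\qquad|S_i|\le\delta+|e|.\tag{14}$$

Up to probability $O(\ell^2)$, the event $G_0\setminus G$ is the event that one of the three segments of length $\ell$ at $v$ is occupied. Each is occupied with probability $\ell/\mu+O(\ell^2)$, and any two are both occupied with probability $O(\ell^2)$. Hence
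$$E[\delta;G_0]=\frac{3\ell}\mu+O(\ell^2),\qquad E[S_1;G_0]=E[\varphi(Y_1);Y_2<\ell]+O(\ell^2)=\frac{c\ell}\mu+o(\ell),\tag{15}$$
and likewise for $S_2$.

Write $U_i=U_i(\zeta)$. Since $G$ is determined by $\pi(v)$, and $\pi(v)=\zeta$ on $G$, we have $(1-\delta)U_i=V-S_i$ on $G_0$. It follows that
$$(1-\delta)U_1U_2=V^2+\delta V^2-V(S_1+S_2)+(1-\delta)(U_1-V)(U_2-V).$$
If $\delta\le1/2$, the last term equals $(\delta V-S_1)(\delta V-S_2)/(1-\delta)$. Otherwise its modulus is at most $2\le8\delta^2$. By (14) and $g=O(\ell)$, its expectation on $G_0$ is $O(\ell^2)$.

By (11) and (14), replacing $V$ by $c$ in the second and third terms changes the expectation by $o(\ell)$. Now (15) gives
$$E\big[(U_1U_2)(\pi(v));G\big]=E[(1-\delta)U_1U_2;G_0]=\langle\varphi_\ell,\varphi_\ell\rangle+\frac{3c^2\ell}\mu-\frac{2c^2\ell}\mu+o(\ell).\tag{16}$$

*Step 4: conclusion.* Combining (10), (13) and (16),
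$$\frac1\mu\int(1-e^{-2\lambda\ell})\,\hat\varphi(\lambda)^2\lambda\,\nu(d\lambda)=\langle\varphi,\varphi\rangle-\langle\varphi_\ell,\varphi_\ell\rangle=\frac{2c^2\ell}\mu+o(\ell).$$
Divide by $2\ell/\mu$ and let $\ell\downarrow0$, using $|\lambda\hat\varphi(\lambda)|\le1$ for dominated convergence. As $c=\int\lambda\hat\varphi\,d\nu$, we obtain
$$\int(\lambda\hat\varphi(\lambda))^2\,\nu(d\lambda)=\Big(\int\lambda\hat\varphi(\lambda)\,\nu(d\lambda)\Big)^2 .$$
So $\lambda\hat\varphi(\lambda)$ is constant on the support of $\nu$ in $(0,\infty)$, for every admissible $\varphi$. Any two points $\lambda,\lambda'$ of that support then satisfy $\lambda e^{-\lambda s}=\lambda'e^{-\lambda's}$ on $[1,2]$, and hence coincide. Thus $f$ is exponential. $\square$

**Proof of Theorem 4.** Let $J(\mathbf y)$ be the union of the open paths between points of $\mathbf y$. For visibility, $\chi(\mathbf y|\mathbf z)=1\{\mathbf z\cap J(\mathbf y)=\emptyset\}$. Both conditions are trivial if this indicator vanishes or if $\mathbf y$ has fewer than two points.

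Otherwise, $\mathbf y$ is the set of leaves of the subtree it spans, and $J(\mathbf y)$ is that subtree without its leaves. Adding $u$ changes $\chi$ only if $u\in J(\mathbf y)$, and then all of $\mathbf y$ is visible from $u$. This is (C1). The identity in (C2) can fail only if $u,v\in J(\mathbf y)$, and then $u$ and $v$ are visible.

To construct the process, root $L$ at a leaf and draw a rate $\lambda$ from $\nu(d\lambda)/(\mu\lambda)$. Run a Poisson process of that rate away from the root, stopping at the first point in every direction. Beyond each point so placed, start afresh with an independent rate drawn from $\nu$.

Along any path from the root, this produces a renewal process with lifetime density $f$ and delay density $\mu^{-1}\int e^{-\lambda t}\nu(d\lambda)=m(t)$. That is the stationary renewal process. In particular, the configuration is finite.

The component $C$ that contains the root contributes $\int\lambda^{b(C)}e^{-\lambda|C|}\nu(d\lambda)/(\mu\lambda)$ to the density. Every other component contributes $\int\lambda^{b(C)-1}e^{-\lambda|C|}\nu(d\lambda)$. The density is therefore (5), which does not depend on the root. Every path is contained in one that starts at a leaf, so the process is $f$-renewal.

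Finally, $p$ is strictly positive. Adding a point $u$ alters only the factor of the component that contains $u$, and this component is determined by $u$ and the points visible from it. Hence $p(\mathbf x\cup\{u\})/p(\mathbf x)$ depends only on $u$ and its neighbours, as the Markov property requires. $\square$
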